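\documentclass[aps,prb,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rr}{\mathbf r}
\newcommand{\RR}{\mathbf R}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}

\begin{document}

\title{Completeness of Neural Flux Attachment:\\
From Occupation Numbers to a Single Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How little is needed to prove that a fermionic transformer with attached flux can approximate every bosonic state? Badalyan, Nazaryan, and Sedrakyan obtained this property for their ChernFormer ansatz by cutting out particle collisions, dividing by the Vandermonde factor, and invoking the universality of equivariant transformers. We give a proof that uses none of these steps. An antisymmetric function that is constant on the boxes of a grid is the determinant of an explicit matrix made of three nested thresholds. Replacing each threshold by a steep hyperbolic tangent turns this matrix into the output of a transformer, and dominated convergence ends the proof. Three layers, one attention head, and one determinant suffice. The envelope can be any fixed symmetric, square-integrable function that is nonzero almost everywhere. No approximation theorem for neural networks is assumed.
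\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Neural wave functions are attractive because they can be improved by enlarging the network \cite{CarleoTroyer,Pfau,vonGlehn}. This strategy is free of bias only if large networks come arbitrarily close to every state with the correct exchange symmetry. We call an architecture with this property complete.

Badalyan, Nazaryan, and Sedrakyan recently proposed a bosonic architecture, ChernFormer, in which a fixed Chern--Simons phase multiplies a fermionic transformer \cite{BNS}. Their main theorem is its completeness in $L^2$ on the plane or disk, at fixed particle number. After removing the phase, they truncate the target, delete a neighborhood of the collisions, and divide by the Vandermonde factor. The quotient becomes one row of a Vandermonde matrix, as in Hutter's treatment of particles on a line \cite{Hutter}. A universal-approximation assumption supplies a transformer that is close to this matrix on a compact set, and an adjustable envelope controls the rest of configuration space.

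Most of the work in that argument lies in the assumed universality, which is a substantial theorem of its own \cite{Hutter,Yun,Alberti}. Other recent results divide the labor in the same way. Fu \cite{Fu}, in the uniform norm, and Carleo and Rossi \cite{CarleoRossi}, in Sobolev norms, reduce a fermionic state to symmetric factors that a network must still approximate. An expansion in ordinary Slater determinants needs only one-particle approximation theory, but the number of determinants then grows without bound.

An older construction offers a shorter route. Pfau \emph{et al.} sorted the particles and wrote any antisymmetric function as the determinant of a matrix with one nonzero entry per row \cite[Appendix~B]{Pfau}. They noted that these entries are discontinuous and considered them out of reach of their network. We place their matrix on a grid. Grid tabulation was used by Han \emph{et al.} \cite{Han}, with one Vandermonde term per table entry, and by Yun \emph{et al.} \cite{Yun} for transformers. Lookup tables also prove the universality of lattice determinants \cite{RobledoMoreno,Li}, and Ref.~\cite{Li} assigns one neuron to each occupation pattern. We borrow two further standard devices: building a cell from half-plane neurons \cite{Lippmann}, and using attention to compute a sum \cite{Alberti}. Our contribution is to merge these ideas into one formula that is itself a network, so that no universality theorem remains to be proved.

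The formula simplifies the argument in three ways. (i) Nothing is divided by the Vandermonde factor, so collisions need no cutoff. (ii) The weights are explicit, so approximation theory for networks and for symmetric polynomials is not needed. (iii) The matrix is bounded on all of configuration space, so the envelope never has to be adjusted.

Section~\ref{sec:architecture} defines the ansatz and states the theorem. Section~\ref{sec:states} treats condensates and edge states, and Sec.~\ref{sec:discussion} discusses the scope. Appendix~\ref{app:proof} contains the whole proof. Appendices~\ref{app:variants} and \ref{app:uniform} are supplements on which it does not depend.

\section{ChernFormer: completeness with one determinant}
\label{sec:architecture}

\subsection{The transformer backbone}

Let $N$ particles move in a measurable planar region $D$, such as a disk or the whole plane. We write $\rr_j=(x_j,y_j)$, $z_j=x_j+\ii y_j$, and $\RR=(\rr_1,\ldots,\rr_N)$. The norm of $L^2(D^N)$ is $\|\cdot\|_2$.

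The backbone implemented in Ref.~\cite{BNS} is the PsiFormer \cite{vonGlehn}. Particle $j$ carries a real vector $h_j$, whose components we call channels and whose dimension is the width. Initially $h_j$ is a linear function of $(x_j,y_j,1)$. One layer replaces it by $h_j'$, where
\begin{equation}
 \begin{aligned}
 f_j&=h_j+\frac{\sum_i\ee^{q_j\cdot k_i}\,v_i}{\sum_i\ee^{q_j\cdot k_i}},\\
 h_j'&=f_j+\tanh(Wf_j+b).
 \end{aligned}
 \label{eq:layer}
\end{equation}
Here $q_i$, $k_i$, and $v_i$ are linear functions of $h_i$, with the output projection absorbed into $v_i$. Each layer has its own weights, shared by all particles. After the last layer, complex vectors $c_1,\ldots,c_N$ define the orbital matrix $\phi_{\mu j}=c_\mu\cdot h_j$. Permuting the particles permutes its columns, so $\det\phi$ is antisymmetric.

The fermionic wave function is $\cE\det\phi$. We fix the envelope $\cE(\RR)$ once and for all, and require only that it be symmetric, square integrable, and nonzero almost everywhere on $D^N$. Examples are $\prod_j\ee^{-|z_j|}$, a Gaussian, or a constant on the disk.

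Extra inputs, heads, layers, and determinants can be switched off by zero weights. Completeness of this minimal network therefore implies completeness of the larger ones. Appendix~\ref{app:variants} covers optional layer normalization and other backbones.

\subsection{Removing the pair phase}

With $\Delta=\prod_{i<j}(z_i-z_j)$, the ChernFormer state is
\begin{equation}
 \Psi_{\CF}=\chi_{\CS}\,\cE\det\phi,
 \qquad \chi_{\CS}=\Delta/|\Delta|.
 \label{eq:ansatz}
\end{equation}
Outside the collision set, which has measure zero, $\chi_{\CS}$ is antisymmetric and has modulus one. As observed in Ref.~\cite{BNS}, multiplication by $\chi_{\CS}$ is thus a unitary map from fermionic to bosonic states, with inverse $\chi_{\CS}^*$. It preserves all errors and overlaps.

It is convenient to remove the envelope as well. For a symmetric target $\Psi_B\in L^2(D^N)$, set
\begin{equation}
 T=\chi_{\CS}^*\Psi_B/\cE,
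 \qquad \|g\|_{\cE}=\|\cE g\|_2 .
 \label{eq:target}
\end{equation}
Then $T$ is antisymmetric, $\|T\|_{\cE}=\|\Psi_B\|_2$ is finite, and
\begin{equation}
 \|\Psi_B-\Psi_{\CF}\|_2=\|T-\det\phi\|_{\cE}.
 \label{eq:isometry}
\end{equation}

\subsection{The completeness theorem}

\textbf{Theorem.} \emph{For every symmetric $\Psi_B\in L^2(D^N)$ and every $\epsilon>0$, there is a network of finite width, with three layers, one attention head, and one determinant, such that}
\begin{equation}
 \|\Psi_B-\Psi_{\CF}\|_2<\epsilon .
 \label{eq:main}
\end{equation}
By unitarity, the backbone alone is then complete for fermions.

The picture behind the proof is that of lattice fermions. On a fine grid, $T$ is close to a table with one amplitude for each set of $N$ occupied cells, multiplied by the sign of the permutation that assigns the particles to those cells. Two layers find the cell of each particle. The third counts occupations and looks up the amplitude. Its output is a multiple of the permutation matrix of the assignment, so the determinant supplies the sign. A smooth network blurs the cell walls, but the blurred region carries vanishing weight as the neurons become steep. Appendix~\ref{app:proof} makes this precise.

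\section{Condensates and edge states}
\label{sec:states}

\subsection{How close can the network come to a condensate?}

At a collision two columns of $\phi$ coincide, so every ChernFormer vanishes there. Reference~\cite{BNS} reconciles this contact zero with condensation through a pair factor with a shrinking hole. The conclusion also follows directly from Eq.~\eqref{eq:main}.

Take $\Psi_B=\prod_ju(\rr_j)$ with any normalized $u\in L^2(D)$. Let $\epsilon<1$, and let $\Psi$ be the normalized approximant. The squared distance from $\Psi_B$ to the line through $\Psi$ is $1-|\langle\Psi_B|\Psi\rangle|^2$, and it is less than $\epsilon^2$. Let $\Pi$ project the first particle onto $u$. The largest eigenvalue $n_0$ of the one-body density matrix is at least the occupation $N\langle\Psi|\Pi|\Psi\rangle$ of that orbital. Since $\Pi\Psi_B=\Psi_B$,
\begin{equation}
 \frac{n_0}{N}\geq\langle\Psi|\Pi|\Psi\rangle
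 \geq|\langle\Psi_B|\Psi\rangle|^2>1-\epsilon^2 .
\end{equation}

\subsection{Which edge windings are reached?}

The Kalmeyer--Laughlin edge states studied in Ref.~\cite{BNS} are, in units of the magnetic length,
\begin{equation}
 \Psi_p=\Bigl(\sum_jz_j\Bigr)^p\Delta^2\,\ee^{-\sum_j|z_j|^2/4},
 \quad p=0,1,\ldots .
\end{equation}
Each is normalizable on the plane, so the theorem gives overlaps arbitrarily close to one.

Phase winding requires pointwise control. Choose distinct points $z_j^{(0)}$ with zero sum and follow the loop $z_j=z_j^{(0)}+r\ee^{\ii t}$, with $r>0$ and $0\leq t\leq2\pi$. Along it $\Delta$ is constant and $\sum_jz_j=Nr\ee^{\ii t}$, so $\Psi_p$ is nonzero and winds $p$ times. Take a Gaussian envelope and apply Appendix~\ref{app:uniform} to the loop and its permuted copies. This gives a three-layer network with $|\Psi_{\CF}-\Psi_p|<|\Psi_p|$ on the loop. The ratio $\Psi_{\CF}/\Psi_p$ stays in the right half-plane, so this network also winds exactly $p$ times.

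\section{Discussion and outlook}
\label{sec:discussion}

Completeness of ChernFormer rests on one determinant identity and two textbook facts about integration. The simplification comes from working in the integrated norm throughout. Uniform approximation calls for continuous orbitals, and with them come the Vandermonde quotient and its collision cutoff. In $L^2$, the jumps of a permutation matrix are harmless.

Like the original theorem, ours concerns representability and gives no efficient algorithm. With $K$ cells the construction has width $3+6K+N\binom KN$. It also gives no control of the kinetic energy. The energy statement of Ref.~\cite{BNS}, which assumes that derivatives are approximated too, is a separate result, as is its winding obstruction for product states. We have not revisited either. It would be useful to find an equally explicit network in the Sobolev setting of Ref.~\cite{CarleoRossi}.

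\appendix

\section{Proof of the completeness theorem}
\label{app:proof}

We use dominated convergence, and the fact that continuous functions of compact support are dense in $L^2$ of any finite Borel measure on $\mathbb R^n$ \cite[Theorems 1.34, 2.18, and 3.14]{Rudin}. Our measure is $|\cE|^2\dd\RR$ on $D^N$, extended by zero to $\mathbb R^{2N}$. It is finite and permutation invariant, and its $L^2$ norm is $\|\cdot\|_{\cE}$.

\emph{Step 1: replace the target by a table.}
Take $K\geq N$ distinct cells $Q_a=[x_a^-,x_a^+)\times[y_a^-,y_a^+)$ of a square grid in the plane. A \emph{table} is a function that is constant on each box $Q_{a_1}\times\cdots\times Q_{a_N}$ and zero outside these boxes. A continuous function of compact support is a uniform limit of tables on finer and finer grids. Since the measure is finite, some table $G$ satisfies
\begin{equation}
 \|T-G\|_{\cE}<\epsilon/2 .
 \label{eq:table}
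\end{equation}
Antisymmetrization maps tables to tables and fixes $T$. It is an average of isometries, so it cannot increase this error. We may therefore take $G$ antisymmetric.

\emph{Step 2: write the table as one determinant.}
For each increasing list $A=(a_1<\cdots<a_N)$, let $w_A$ be any complex $N$th root of the value of $G$ on $Q_{a_1}\times\cdots\times Q_{a_N}$. Let $\Theta(s)$ be $1$ for $s>0$ and $0$ otherwise. Define
\begin{align}
 e_{aj}={}&\Theta\bigl[\Theta(x_j-x_a^-)+\Theta(x_a^+-x_j)\nonumber\\
 &\quad+\Theta(y_j-y_a^-)+\Theta(y_a^+-y_j)-\tfrac72\bigr],
 \label{eq:cell}\\
 n_a={}&\sum_{i=1}^Ne_{ai},
 \label{eq:count}\\
 \phi_{\mu j}={}&\sum_Aw_A\,
 \Theta\Bigl[e_{a_\mu j}+\sum_{a\in A}n_a-N-\tfrac12\Bigr].
 \label{eq:matrix}
\end{align}
Suppose that no particle lies on a grid line, which is true for almost every $\RR$. Then $e_{aj}$ indicates whether $\rr_j\in Q_a$, and $n_a$ is the occupation of $Q_a$. Because $\sum_{a\in A}n_a\leq N$, the threshold in Eq.~\eqref{eq:matrix} equals one exactly when all particles lie in the cells of $A$ and particle $j$ lies in $Q_{a_\mu}$. We claim that
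\begin{equation}
 \det\phi(\RR)=G(\RR).
 \label{eq:identity}
\end{equation}
If a particle lies outside all the cells, both sides vanish. If two particles share a cell, two columns of $\phi$ agree, while exchanging the pair both preserves $G$ and reverses its sign. Again both sides vanish. Otherwise $\rr_j\in Q_{a_{P(j)}}$ for a unique list $A$ and a unique permutation $P$. Only this list contributes, so $\phi_{\mu j}=w_A\delta_{\mu,P(j)}$ and $\det\phi=\sgn(P)\,w_A^N=G(\RR)$.

\emph{Step 3: soften the thresholds.}
Let $\phi^\lambda$ be the matrix obtained by replacing every $\Theta(s)$ in Eqs.~\eqref{eq:cell}--\eqref{eq:matrix} with $(1+\tanh\lambda s)/2$.

This is exactly the output of three layers of the form \eqref{eq:layer}. Besides $(x_j,y_j,1)$, reserve one channel, initially zero, for each hyperbolic tangent and each $n_a$. Layers one and two have $v_i=0$ and write the inner and outer tangents of Eq.~\eqref{eq:cell}, respectively. Layer three has $q_j=0$, so its attention averages the values $v_i$. Taking their entries to be $Ne_{ai}$ writes the $n_a$. The second half of this layer writes the tangents of Eq.~\eqref{eq:matrix}, and the readout sums over $A$. Zero weights leave all other channels unchanged, and the channel equal to $1$ supplies the additive constants.

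Now fix $\RR$ with no particle on a grid line. No threshold has argument zero, since each argument is a nonzero coordinate difference or lies in $\mathbb Z+\frac12$. If $s_\lambda\to s\neq0$ as $\lambda\to\infty$, then $(1+\tanh\lambda s_\lambda)/2\to\Theta(s)$. Applying this to the three layers in turn gives $\phi^\lambda(\RR)\to\phi(\RR)$. Hence $\det\phi^\lambda\to G$ almost everywhere. For all $\RR$ and $\lambda$ we also have
\begin{equation}
 |\phi^\lambda_{\mu j}|\leq B\equiv\sum_A|w_A|,
 \qquad |\det\phi^\lambda|\leq N!\,B^N .
 \label{eq:bound}
\end{equation}
The measure is finite, so dominated convergence gives $\|G-\det\phi^\lambda\|_{\cE}<\epsilon/2$ for some finite $\lambda$. Together with Eqs.~\eqref{eq:isometry} and \eqref{eq:table}, this proves Eq.~\eqref{eq:main}. \hfill$\square$

\section{Layer normalization and other backbones}
\label{app:variants}

Layer normalization subtracts the mean of the $d$ channels, divides by $(\eta_0+\text{variance})^{1/2}$ with a fixed $\eta_0\geq0$, and applies a trainable gain and offset to each channel. The theorem survives its insertion before or after either half of any layer.

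To see this, accompany each channel in Appendix~\ref{app:proof} by its negative, which is possible because $\tanh$ is odd. Call the resulting vector $\tilde h$, and append two channels with values $\pm C$. The mean is now zero. Give the two new channels zero gain and offsets $\pm C$. Give the others zero offset and gain $(\eta_0+2C^2/d)^{1/2}$. Each normalization then only multiplies $\tilde h$ by
\begin{equation}
 \Bigl[1+\frac{|\tilde h|^2}{d\eta_0+2C^2}\Bigr]^{-1/2}\in(0,1].
\end{equation}
At fixed $\RR$ and $\lambda$, these factors tend to one as $C\to\infty$, so the output tends to $\phi^\lambda$. The channels used by the readout remain in $[-1,1]$, so Eq.~\eqref{eq:bound} still holds. Dominated convergence applies once more.

Reference~\cite{BNS} also allows an unspecified backbone with an adjustable envelope, under a universality assumption. Suppose that such a backbone approximates continuous equivariant matrices uniformly on compact, permutation-invariant, collision-free sets. Choose a smooth symmetric cutoff $0\leq\zeta\leq1$, supported on such a set, for which $\|(1-\zeta)\det\phi^\lambda\|_{\cE}$ is as small as desired. This is possible by Eq.~\eqref{eq:bound}, because the measure is finite and collisions have measure zero. Approximating $\phi^\lambda$ on the support of $\zeta$, and using the envelope $\zeta\cE$, gives completeness for that backbone too.

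\section{Uniform approximation away from collisions}
\label{app:uniform}

The argument of Ref.~\cite{BNS} passes through uniform approximation on compact sets. Our proof skips that step, but the same three layers recover it without a universality assumption.

Let $\cC\subset D^N$ be compact, permutation invariant, and collision free. Let $\Psi_B$ and $\cE$ be continuous on $\cC$, with $\cE\neq0$ there. We show that $\max_{\cC}|\Psi_B-\Psi_{\CF}|$ can be made arbitrarily small. Following Refs.~\cite{Hutter,BNS}, let $\Phi$ be the matrix $V=[z_j^{\mu-1}]$ with its first row multiplied by the symmetric function $T/\det V$. It is continuous and equivariant on $\cC$, and $\det\Phi=T$. It therefore suffices to approximate its entries uniformly.

Fix $\eta>0$. Choose a grid spacing $\delta$ so small that, for any position of the grid, no configuration in $\cC$ has two particles in one cell, and each entry of $\Phi$ varies by at most $\eta$ on the part of $\cC$ in any box. Take $K$ cells that cover all particle positions occurring in $\cC$, even after a shift by $(t,t)$ with $0\leq t\leq\delta$. For a given shift, pick a point $\RR_A\in\cC$ in the box of each list $A$, omitting lists whose box misses $\cC$. Replace Eq.~\eqref{eq:matrix} by
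\begin{equation}
 \phi_{\mu j}=\sum_{A,\kappa}\Phi_{\mu\kappa}(\RR_A)\,
 \Theta\Bigl[e_{a_\kappa j}+\sum_{a\in A}n_a-N-\tfrac12\Bigr].
\end{equation}
For $\RR\in\cC$ off the grid lines, this equals $\Phi_{\mu,P(j)}(\RR_A)$, with $A$ and $P$ as in Step~2. By equivariance it is within $\eta$ of $\Phi_{\mu j}(\RR)$. The softened entries and those of $\Phi$ are bounded by $B'=N\binom KN\max_{\cC,\mu,j}|\Phi_{\mu j}|$, for all $t$ and $\lambda$.

To handle the grid lines we use several shifted grids, a device familiar from Kolmogorov's superposition theorem \cite{Kolmogorov}. Average the softened matrices over the $m$ shifts $t=0,\delta/m,\ldots,(m-1)\delta/m$. The average is the output of one wider three-layer network. Each of the $2N$ coordinates of $\RR$ is closer than $\delta/(2m)$ to a corresponding line of at most one grid. For all but at most $2N$ grids, every sharp threshold therefore has an argument of modulus at least $\min\{\delta/(2m),1/2\}$. For these grids the softening error tends to zero, layer by layer, at a rate independent of $\RR$. For large $\lambda$, every averaged entry is thus within
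\begin{equation}
 2\eta+4NB'/m
\end{equation}
of $\Phi_{\mu j}$ on all of $\cC$. Choosing first $\eta$, then $m$, and then $\lambda$ makes this error as small as desired. \hfill$\square$

\end{document}
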